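# Learning monotone k-term DNF with k terms in quasi-polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Learning a monotone DNF of $k$ terms by a formula of $k$ terms is NP-hard in the distribution free model, already for $k=2$. Under the uniform distribution, the known algorithms that do so from random examples take time exponential in $k$. We give an algorithm that outputs at most $k$ monotone terms, uses $\mathrm{poly}(k/\varepsilon)\log n$ random examples, and runs in time $n^{O(\log(k/\varepsilon))}$. It works under every unknown smooth distribution, for instance an arbitrary distribution whose bits are flipped with a small constant probability. Neither monotonicity nor smoothness can be dropped unless NP has randomized quasi-polynomial time algorithms. We also show that any sufficiently accurate hypothesis can be turned into a $k$-term one in almost polynomial time. Under the uniform distribution, positive examples suffice and the time falls to $\mathrm{poly}(n)(k/\varepsilon)^{O(\log(k/\varepsilon))}$. Both learning algorithms tolerate malicious errors at a rate polynomial in $\varepsilon/k$.

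## 1 Introduction

In Valiant's model of learning [V84], it is natural to ask that the hypothesis be no larger than the target. For $k$-term MDNF, the class of monotone DNF formulae with at most $k$ terms, this means returning at most $k$ monotone terms. Such learning is called *strictly proper*. It is easy with membership queries [V84, A]. From random examples it is NP-hard in the distribution free model for every $k\ge2$ [PV].

Ohguro and Maruoka [OM] showed that for constant $k$ the problem can be solved in polynomial time from uniformly distributed positive examples. Sakai and Maruoka [SM00] reached $k=O(\log n)$. For constant $k$, distributions within a bounded factor of the uniform one are treated in [SM92, LLR]. As far as we know, all earlier algorithms that return $k$ terms from random examples take time exponential in $k$, even under the uniform distribution.

Much faster algorithms are known under the uniform distribution if the hypothesis may be larger. Verbeurgt's method [Ve] takes time $n^{O(\log(k/\varepsilon))}$ and, with greedy covering, gives $O(k\log(1/\varepsilon))$ terms. Feldman [F12], improving on Servedio [S], achieves time $\mathrm{poly}(n)(k/\varepsilon)^{O(\log(k/\varepsilon))}$ with a hypothesis that is not a DNF. De, Diakonikolas and Servedio [DDS] learn improperly from positive examples in time $n^{O(\log(k/\varepsilon))}$.

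In this paper we close this exponential gap between strictly proper and improper learning. A distribution is *smooth* if changing one bit of a vector changes its probability by at most a constant factor. We prove the following.

1. Under every unknown smooth distribution, $k$-term MDNF is strictly properly learnable in time $n^{O(\log(k/\varepsilon))}$ from $\mathrm{poly}(k/\varepsilon)\log n$ examples (Theorem 4.7).
2. Under the same distributions, any hypothesis of error $(\varepsilon/k)^{c}$, for a suitable constant $c$, can be converted to a $k$-term MDNF of error $\varepsilon$ in time $\mathrm{poly}(n)(k/\varepsilon)^{O(\log\log(k/\varepsilon))}$ (Theorem 5.2). Every improper learner thus yields a strictly proper one.
3. Under the uniform distribution, positive examples suffice, and the time is $\mathrm{poly}(n)(k/\varepsilon)^{O(\log(k/\varepsilon))}$ (Theorem 6.4). This is polynomial for $k/\varepsilon=2^{O(\sqrt{\log n})}$.

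Without smoothness, the first result would give randomized quasi-polynomial time algorithms for NP, by [PV]. The same holds without monotonicity, even under the uniform distribution, since minimizing a DNF given by its truth table is NP-hard (Masek; see [F06]). The first algorithm uses only statistical queries, and no such algorithm runs in polynomial time [FG]. Our error is two-sided, unlike that of [OM]. This is unavoidable in the third result, since one-sided error requires $\Omega(2^k)$ positive examples (Proposition 6.5).

## 2 Preliminaries

We identify a vector $v\in\{0,1\}^n$, $n\geq 2$, with the subset of $[n]$ on which it is 1, and a monotone term $t$ with its set of variables. Let $\langle t\rangle=\{v: v\supseteq t\}$. The empty term is the constant 1. A Boolean function is identified with its set of positive vectors. The target $f$ has a set $Term(f)$ of at most $k$ terms, and we may assume that none of them contains another. Symmetric difference is written $\triangle$.

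**Definition.** A positive measure $\nu$ on $\{0,1\}^n$ is *$\alpha$-smooth* if $\nu(v)\le\alpha\nu(v')$ whenever $|v\triangle v'|=1$.

Such distributions are also called log-Lipschitz or locally smooth [AFK]. The uniform distribution is 1-smooth. Drawing a vector from an arbitrary distribution and flipping each bit independently with probability $\sigma\le1/2$ gives a $\frac{1-\sigma}{\sigma}$-smooth distribution.

The learner is given $k$, $\alpha$, an accuracy parameter $\varepsilon\le1/4$ and a confidence parameter $\delta\le 1/4$. We omit a factor polynomial in $\log(1/\delta)$ from all bounds on time and examples.

**Fact 2.1** If $D$ is an $\alpha$-smooth distribution, then $D(\langle t\rangle)\le e^{-|t|/(\alpha+1)}$.

Indeed, each bit is 1 with probability at most $\alpha/(\alpha+1)$ given the other bits.

**Fact 2.2** (Hoeffding) The probabilities of $N$ events can all be estimated within $\tau$, with failure probability $\delta'$, from $O(\tau^{-2}\log(N/\delta'))$ examples.

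We call one use of Fact 2.2 a *batch*. Each batch uses fresh examples, so its events may depend on earlier batches. In the proofs we assume that all estimates are within their tolerances, and $\delta$ is divided among the batches. An algorithm is stopped if it exceeds the time bound proved under this assumption.

**Definition.** Let $\nu$ and $\beta>0$ be given. A term $t$ of $f$ is *heavy* if $\nu(\langle t\rangle)>\beta$. A set $\mathcal L$ of terms is a *$\beta$-list* if

i) $\nu(\langle u\rangle\setminus f)\le\beta$ for every $u\in\mathcal L$, and

ii) every heavy term $t$ of $f$ has a subset $u\subseteq t$ in $\mathcal L$.

For a Boolean function $\varphi$ and a set $S$ of variables, let
$$Piv_\varphi(S)=\{v\supseteq S:\ \varphi(v\setminus\{i\})=0\text{ for all }i\in S\}.$$
If $v\in Piv_f(S)$, then every term of $f$ satisfied by $v$ contains $S$.

**Lemma 2.3** If $\nu$ is $\alpha$-smooth, then $\nu(Piv_\varphi(S)\setminus Piv_\psi(S))\le\alpha\,\nu(\psi\setminus\varphi)$ for all $\varphi,\psi$ and $S$.

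Proof. For each $v$ in the set on the left, choose $i\in S$ with $y=v\setminus\{i\}\in\psi\setminus\varphi$. Then $\nu(v)\le\alpha\nu(y)$. The map $v\mapsto y$ is injective because $v=y\cup S$. □

## 3 A strictly proper learning algorithm

All our algorithms first construct a $\beta$-list and then select $k$ terms from it. In this section and the next, $\nu$ is an $\alpha$-smooth measure with $\nu(f)\le1$, and we assume that $\nu(f\cap E)$ can be estimated for any efficiently decidable event $E$.

The selection is a set cover problem. The list may contain far more than $k$ terms, and the examples need not reveal which of them are terms of $f$. The usual analysis of greedy covering loses a factor $\ln(1/\varepsilon)$. We avoid this loss by distinguishing two cases.

Suppose that an uncovered positive vector lies in $Piv_f(u)$ for some $u$ in the list. Then $u$ is contained in a term of $f$ that has not yet been accounted for, so choosing $u$ wastes nothing. This is the counting argument of the membership query algorithms [V84, A]; see also [BDS]. We have no queries, so we test the condition on a larger auxiliary hypothesis $h$.

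Suppose instead that almost no such vector remains. Then almost no uncovered vector satisfies exactly one term of $f$. Our main observation is that smoothness now forces almost all uncovered positive vectors to satisfy at least $\ln(3/\varepsilon)$ terms. Greedy covering is faster by this factor on such vectors, and the gain cancels its usual loss.

The observation rests on an idea of [OM], that of suppressing unwanted terms by setting one variable of each to 0. There up to $k-1$ terms are suppressed in advance, at a cost exponential in $k$. Here we suppress only the few terms that a given vector satisfies.

The parameters are
$$M=\lceil\ln(3/\varepsilon)\rceil,\qquad \gamma=\frac{\varepsilon^2}{27\alpha k^2(3\alpha^2)^{2M}},\qquad m=\lceil k\ln(5/\gamma)\rceil,\qquad \beta=\frac{\gamma}{5m}.\tag{3-1}$$
Thus $1/\beta\le k^4\varepsilon^{-O(\log 2\alpha)}$, which is polynomial in $k/\varepsilon$ for fixed $\alpha$. The algorithm is shown in Figures 1 and 2. All its estimates have tolerance $\beta$, and it uses at most $m+k+1$ batches.

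```
procedure COVER(g, l)
begin
    if L is empty then return g ;
    repeat l times
        estimate ν((f ∩ <u>) \ g) for every u in L ;
        g := g ∨ u, for a u with the largest estimate ;
    return g ;
end
```
Figure 1: Procedure COVER

```
procedure SELECT(L)
begin
    h := COVER(0, m) ;  g := 0 ;  a := 0 ;
    while a < k do
        estimate ν((f ∩ Piv_h(u)) \ g) for every u in L ;
        if no estimate exceeds αγ + β then leave the loop ;
        g := g ∨ u, for a u whose estimate exceeds αγ + β ;
        a := a + 1 ;
    return COVER(g, k - a) ;
end
```
Figure 2: Procedure SELECT

## 4 Correctness of the algorithm

In the first two lemmas, $T$ is a finite family of nonempty terms, with repetitions allowed. Let $Z(v)$ be the number of members of $T$ that $v$ satisfies, and let $A=\{v:Z(v)=0\}$. Fix a linear order of the variables. For $y\in A$, let $B(y)$ be the set of $i\notin y$ such that some $t\in T$ has largest element $i$ and $t\setminus\{i\}\subseteq y$. The following partition adapts the encoding of Paturi, Pudlák and Zane [PPZ].

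**Lemma 4.1** The sets $I(y)=\{y\cup S:S\subseteq B(y)\}$, $y\in A$, partition $\{0,1\}^n$. Moreover $Z(y\cup S)\ge|S|$ for $S\subseteq B(y)$.

Proof. Scan the elements of a vector $v$ in increasing order. Delete $i$ if it is the largest element of a member of $T$ whose other elements have all been kept. The resulting vector $y$ lies in $A$, and the deleted elements lie in $B(y)$. Hence $v\in I(y)$.

Conversely, let $v=y\cup S$ with $y\in A$ and $S\subseteq B(y)$. Suppose that the elements kept before $i$ are exactly the elements of $y$ below $i$. If $i\in S$, it is deleted by the definition of $B(y)$. If $i\in y$, it is kept because $y\in A$. By induction the scan returns $y$, so the sets $I(y)$ are disjoint.

Finally, each $i\in S$ is the largest element of a member of $T$ contained in $y\cup S$, and these members are distinct. □

Write $\|\nu\|$ for the total mass of $\nu$. Smoothness gives $\nu(y\cup S)\ge\alpha^{-|S|}\nu(y)$, so Lemma 4.1 implies
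$$\sum_{y\in A}\nu(y)(1+1/\alpha)^{|B(y)|}\le\|\nu\|.\tag{4-1}$$

**Lemma 4.2** $\nu(\{v:Z(v)\le M\})\le(3\alpha^2)^M\sqrt{\|\nu\|\,\nu(A)}$.

Proof. Let $q=1/(3\alpha^2)$, so that $(1+\alpha q)^2\le1+1/\alpha$. By Lemma 4.1 and the bound $\nu(y\cup S)\le\alpha^{|S|}\nu(y)$,
$$\sum_v\nu(v)q^{Z(v)}\le\sum_{y\in A}\nu(y)(1+\alpha q)^{|B(y)|}\le\sum_{y\in A}\nu(y)(1+1/\alpha)^{|B(y)|/2}.$$
By the Cauchy–Schwarz inequality and (4-1), the last sum is at most $\sqrt{\|\nu\|\nu(A)}$. The first sum is at least $q^M\nu(\{Z\le M\})$. □

From now on $\mathcal L$ is a $\beta$-list.

**Lemma 4.3** Let $s,j\ge1$, and let $H$ be a set of at most $s$ heavy terms of $f$. Let $b$ be the measure of the vectors in $f\setminus g$ that satisfy fewer than $j$ terms of $H$. Then $g'=\mathrm{COVER}(g,l)$ satisfies
$$\nu(f\setminus g')\le b+e^{-jl/s}+2l\beta.$$

Proof. If $j>s$, then $b=\nu(f\setminus g)$ and there is nothing to prove. Let $j\le s$. For the current formula $g''$, put $x=\max\{0,\nu(f\setminus g'')-b\}$. Initially $x\le1$, and $x$ never increases.

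The vectors outside $g''$ that satisfy at least $j$ terms of $H$ have measure at least $x$. So if $x>0$, some $t\in H$ has $\nu(\langle t\rangle\setminus g'')\ge jx/s$. A subset of $t$ in $\mathcal L$ covers at least this much of $f\setminus g''$, and the chosen term covers at most $2\beta$ less. One iteration therefore replaces $x$ by at most $(1-j/s)x+2\beta$. The lemma follows by iteration. □

**Proposition 4.4** The formula $h$ in SELECT satisfies $\nu(f\triangle h)\le\gamma$.

Proof. Apply Lemma 4.3 to the set of all heavy terms, with $s=k$ and $j=1$. Then $b\le k\beta\le m\beta$, and so $\nu(f\setminus h)\le\gamma/5+3m\beta$. Condition i) gives $\nu(h\setminus f)\le m\beta$. The sum of these bounds is $\gamma$. □

Call a term of $f$ *absorbed* by $g$ if it contains a term of $g$. Let $g_0$ and $a$ be the formula and the counter at the end of the while loop. For $t\in Term(f)$, let $U_t$ be the set of vectors outside $g_0$ that satisfy $t$ and no other term of $f$.

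**Proposition 4.5** At least $a$ terms of $f$ are absorbed by $g_0$. If $a<k$, then $\nu(U_t)\le3\alpha\gamma$ for every heavy term $t$.

Proof. When $u$ is added to $g$, we have $\nu((f\cap Piv_h(u))\setminus g)>\alpha\gamma$. By Lemma 2.3 and Proposition 4.4, there is a vector $v\in(f\cap Piv_f(u))\setminus g$. Let $t$ be a term of $f$ satisfied by $v$. Since $v\notin g$, the term $t$ was not absorbed before. Since $v\in Piv_f(u)$, it contains $u$ and is absorbed now. This proves the first claim.

If $a<k$, the loop ended because $\nu((f\cap Piv_h(u))\setminus g_0)\le\alpha\gamma+2\beta$ for all $u\in\mathcal L$. Let $t$ be heavy, and take $u\subseteq t$ in $\mathcal L$. Deleting an element of $u$ from a vector of $U_t$ falsifies $t$. By monotonicity it makes no other term true. Hence $U_t\subseteq(f\cap Piv_f(u))\setminus g_0$, and Lemma 2.3 gives $\nu(U_t)\le2\alpha\gamma+2\beta\le3\alpha\gamma$. □

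**Theorem 4.6** Let $\nu$ be $\alpha$-smooth with $\nu(f)\le1$. Given a $\beta$-list, SELECT returns a $k$-term MDNF $g$ with $\nu(f\triangle g)\le\varepsilon$.

Proof. The output consists of at most $k$ members of $\mathcal L$, so $\nu(g\setminus f)\le k\beta$. If $a=k$, all terms of $f$ are absorbed, so $f\subseteq g$ and we are done. Assume $a<k$, and let $H$ be the set of heavy terms not absorbed by $g_0$. By Proposition 4.5, $|H|\le k-a$.

Fix $t\in H$ and regard $\langle t\rangle$ as a cube on the variables outside $t$. The restriction of $\nu$ to this cube is $\alpha$-smooth and has mass at most 1. Let $T$ consist of the sets $t'\setminus t$, where $t'$ ranges over the other terms of $f$ and the terms of $g_0$. These sets are nonempty, because $t$ contains no other term of $f$ and is not absorbed. For this family, $A=U_t$. By Lemma 4.2 and Proposition 4.5, the vectors of $\langle t\rangle\setminus g_0$ that satisfy at most $M$ terms of $f$ have measure at most
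$$(3\alpha^2)^M\sqrt{3\alpha\gamma}=\frac{\varepsilon}{3k}.$$

A vector of $f\setminus g_0$ satisfies no absorbed term. The vectors that satisfy a non-heavy term of $f$ have measure at most $k\beta$. For any other vector of $f\setminus g_0$, all the terms of $f$ that it satisfies are in $H$. Summing over $t\in H$, the vectors of $f\setminus g_0$ that satisfy fewer than $M$ terms of $H$ have measure $b\le k\beta+\varepsilon/3$.

Now apply Lemma 4.3 with $j=M$ and $s=l=k-a$. It gives
$$\nu(f\setminus g)\le k\beta+\varepsilon/3+e^{-M}+2k\beta.$$
Since $e^{-M}\le\varepsilon/3$ and $4k\beta\le\gamma\le\varepsilon/3$, the total error is at most $\varepsilon$. □

**Theorem 4.7** Fix $\alpha\ge1$. There is an algorithm that, given examples $(v,f(v))$ of a $k$-term MDNF $f$ drawn from an unknown $\alpha$-smooth distribution $D$, outputs with probability at least $1-\delta$ a $k$-term MDNF $g$ with $D(f\triangle g)\le\varepsilon$. It uses $\mathrm{poly}(k/\varepsilon)\log n$ examples and time $n^{O(\log(k/\varepsilon))}$.

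Proof. Take $\nu=D$ and
$$w=\lceil(\alpha+1)\ln(1/\beta)\rceil.\tag{4-2}$$
Estimate $D(\langle u\rangle\setminus f)$ within $\beta/2$ for each of the at most $(n+1)^w$ terms of size at most $w$. Let $\mathcal L$ consist of those whose estimate is at most $\beta/2$. Condition i) holds, and by Fact 2.1 every heavy term is itself in $\mathcal L$. So Theorem 4.6 applies.

There are $O(m)$ batches, each of $O(\beta^{-2}(w\log n+\log m))$ examples. The time is $(n+1)^w\,\mathrm{poly}(n,1/\beta)$. □

The proof does not need $\alpha$ to be constant. The time remains quasi-polynomial for $\alpha=\mathrm{polylog}\,n$. If the terms of $f$ have size at most $r$, then $w$ can be replaced by $r$. For constant $r$ and $\varepsilon$ the time is then polynomial in $n$, $k$ and $\alpha$.

## 5 Converting an arbitrary hypothesis

The search through all short terms can be avoided once some accurate hypothesis is available. We then grow the terms of the list from pivotal variables.

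Let $D$ be an $\alpha$-smooth distribution, and let $F$ be a monotone DNF whose terms have size at most $w'$. For a term $u$ and a nonempty set $S$ disjoint from $u$, put
$$a(u)=D(\langle u\rangle\setminus F),\qquad e(u,S)=D(\langle u\rangle\cap F\cap Piv_F(S)).$$
Note that $e(u,S)$ does not increase when $S$ grows.

**Lemma 5.1** Suppose that $a=a(u)>0$.

i) For each $j\ge1$, $\ \sum_{|S|=j}e(u,S)\le\alpha(\alpha+1)(w')^{j+1}a\ln(1/a)$.

ii) If $t\supseteq u$ is a term of $F$, then $\sum_{\emptyset\ne S\subseteq t\setminus u}\alpha^{|S|}e(u,S)\ge a$.

Proof. i) For $y\notin F$, let $s(y)$ be the number of $i$ with $y\cup\{i\}\in F$. Let $\bar s$ be its mean under $D$ conditioned on $\langle u\rangle\setminus F$. The terms of $F$ are nonempty since $a>0$. Use (4-1) with $T=Term(F)$ and a uniformly random order.

Each $i$ counted by $s(y)$ completes some term, and is the largest element of that term with probability at least $1/w'$. Thus the expectation of $|B(y)|$ is at least $s(y)/w'$. Restrict the sum in (4-1) to $\langle u\rangle\setminus F$ and average over the order. Jensen's inequality gives $a(1+1/\alpha)^{\bar s/w'}\le1$, so $\bar s\le(\alpha+1)w'\ln(1/a)$.

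Every vector $v$ counted in some $e(u,S)$ has the form $y\cup\{i\}$ with $y\in\langle u\rangle\setminus F$. These vectors have total measure at most $\alpha a\bar s$. Each is counted for at most $(w')^j$ sets $S$ of size $j$, because $S$ lies in every term that $v$ satisfies.

ii) For $y\in\langle u\rangle\setminus F$, choose a minimal $S\subseteq t\setminus y$ with $y\cup S\in F$. Then $S$ is nonempty and $y\cup S$ is counted in $e(u,S)$. The pair $(S,y\cup S)$ determines $y$, and $D(y)\le\alpha^{|S|}D(y\cup S)$. Sum over $y$. □

**Theorem 5.2** For every fixed $\alpha\geq 1$ there are a constant $c$ and an algorithm with the following property. It is given unlabelled examples from an $\alpha$-smooth distribution $D$, and an oracle for a Boolean function $\varphi$ such that $D(\varphi\triangle f)\le(\varepsilon/k)^c$ for some $k$-term MDNF $f$. With probability at least $1-\delta$ it outputs a $k$-term MDNF $g$ with $D(f\triangle g)\le\varepsilon$. It uses $\mathrm{poly}(k/\varepsilon)\log n$ examples and time $\mathrm{poly}(n)(k/\varepsilon)^{O(\log\log(k/\varepsilon))}$.

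Proof. With $w$ as in (4-2), set
$$\xi=\frac{\beta(4\alpha)^{-w}}{100},\qquad\eta=\frac{\xi}{8\alpha},\qquad w'=\lceil(\alpha+1)\ln(k/\eta)\rceil,\qquad\rho_j=(2\alpha)^{-j}\binom wj^{-1}.$$
Choose $c$ so that $(\varepsilon/k)^c\le\eta$. Let $F$ consist of the terms of $f$ of size at most $w'$. It includes the heavy terms, which have size at most $w$, and $D(\varphi\triangle F)\le2\eta$ by Fact 2.1.

By Lemma 2.3, replacing $F$ by $\varphi$ changes $a(u)$ and $e(u,S)$ by at most $2\eta(1+\alpha)\le\xi/2$. Hence one batch determines estimates $\hat a,\hat e$ within $\xi$ for all $u$ and $S$ of size at most $w$. We compute these estimates only when they are needed.

Start from $u=\emptyset$ and process a term $u$ as follows. If $\hat a(u)\le\beta/2$, put $u$ in $\mathcal L$. Otherwise, for each $1\le j\le w-|u|$, run a levelwise search as in [AS]. Begin with the empty set. For $j$ rounds, extend each set retained in the previous round by one variable outside $u$ in all ways, and retain the new sets $S$ with $\hat e(u,S)\ge\rho_j\hat a(u)/2$. Then process $u\cup S$ for each retained $S$ of size $j$.

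Condition i) of a $\beta$-list holds because $F\subseteq f$. When $u$ is not put in $\mathcal L$, we have $a(u)\ge\beta/4$. Since $\rho_j\ge(4\alpha)^{-w}$, this gives $\xi\le\rho_ja(u)/25$. Consequently a tested set is retained if $e(u,S)\ge\rho_ja(u)$, and only if $e(u,S)\ge\rho_ja(u)/4$.

Suppose that such a $u$ is contained in a heavy term $t$. As $\sum_{j\ge1}\binom wj\alpha^j\rho_j<1$, Lemma 5.1 ii) gives a nonempty $S\subseteq t\setminus u$ with $e(u,S)\ge\rho_{|S|}a(u)$. All nonempty subsets of $S$ meet the same bound, so $u\cup S$ is processed. Since $a(t)=0$, repeating this step leads to a subset of $t$ in $\mathcal L$. This proves condition ii).

By Lemma 5.1 i) and the bound $1/\rho_j\le(2\alpha w)^j$, each round of the search with parameter $j$ retains at most $K^j$ sets, where
$$K=8\alpha^2(\alpha+1)w(w')^2\ln(4/\beta)=w^{O(1)}.$$
An integer $s$ has at most $2^s$ ordered partitions, so terms of size $s$ are processed at most $(2K)^s$ times in all. The list is therefore built in time $\mathrm{poly}(n)w^{O(w)}$.

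Finally run SELECT, estimating $D(f\cap E)$ by means of $D(\varphi\cap E)$. The two differ by at most $\eta\le\beta/2$, so Theorem 4.6 applies. □

## 6 Learning from positive examples

We now turn to the model of [OM]. The target $f$ is not identically 0, and the learner receives only uniformly random elements of $f$. Put $\nu(v)=1/|f|$ for every $v\in\{0,1\}^n$. This measure is 1-smooth, $\nu(f)=1$, and $\nu(f\cap E)$ is the probability that an example lies in $E$. So SELECT can be run, and only the list is missing. The difficulty is that heavy terms may now be long.

With $\alpha=1$ in (3-1), set
$$\theta=\frac{\beta}{12k},\qquad\tau=\frac{\theta^3}{50},\qquad\lambda=\lceil\log_2(k/\tau)\rceil,\qquad r=\lceil\log_2(400/\tau)\rceil.$$
Call a term $t$ of $f$ *significant* if $\nu(\langle t\rangle)>\theta$. We approximate each significant term by a set $V$ within distance $R$, and halve $R$ repeatedly. Intersections of examples were used to find terms in [DDS], and terms are grouped by distance in [CPPS]. Let
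$$N(V,R)=\{v\in f:|V\setminus v|\le R\}.$$

**Lemma 6.1** Suppose that $f$ has a term of size $d$, that $R\ge\lambda$, and that $|V|\ge d-R$. If a term $t'$ of $f$ has $\nu(\langle t'\rangle\cap N(V,R))\ge\tau/k$, then $|V\setminus t'|\le5R$ and $|t'\setminus V|\le7R$.

Proof. Comparison with the term of size $d$ gives $2^{-\lambda}\le\nu(\langle t'\rangle)\le2^{d-|t'|}$, so $|t'|\le d+\lambda$. Let $z=|V\setminus t'|$. For $v$ uniform in $\langle t'\rangle$, the number $X=|V\setminus v|$ is binomial with parameters $z$ and $1/2$. Since $\nu(\langle t'\rangle)\le1$,
$$2^{-\lambda}\le\Pr[X\le R]\le2^R\,\mathrm E[2^{-X}]=2^R(3/4)^z.$$
Thus $(4/3)^z\le4^R$, and $z\le5R$. Finally $|t'\setminus V|=|t'|-|V|+z\le7R$. □

Write $N=N(V,R)$ and define
$$s_i=\begin{cases}\nu(\{v\in N:i\notin v\})&\text{if }i\in V,\\ \nu(\{v\in N:i\in v\})-\nu(\{v\in N:i\notin v\})&\text{if }i\notin V.\end{cases}$$
For $i\notin V$, monotonicity gives $s_i=\nu(N\cap Piv_f(\{i\}))$. Estimate every $s_i$ within $\tau$, and let $Y=Y(V,R)$ be the set of variables whose estimate is at least $2\tau$. Then $s_i\ge\tau$ on $Y$, and $s_i<3\tau$ outside $Y$.

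**Lemma 6.2** Let $t$ be significant, $R\ge\lambda$ and $|V\triangle t|\le R$. Then $|Y|\le2R/\tau$. Moreover the term $u=(V\setminus Y)\cup(t\cap Y)$ satisfies $u\subseteq t$, $|t\setminus u|\le\lambda$ and $\nu(\langle u\rangle\setminus f)\le\theta$.

Proof. Since $\sum_{i\in V}s_i\le R$, we have $|Y\cap V|\le R/\tau$. For $i\in Y\setminus V$, every vector counted by $s_i$ satisfies a term containing $i$. So $i$ belongs to a term $t'$ with $\nu(\langle t'\rangle\cap N)\ge\tau/k$. Lemma 6.1 with $d=|t|$ gives $|Y\setminus V|\le7kR\le R/\tau$.

We have $\langle t\rangle\subseteq N$, so $s_i>\theta/2\ge3\tau$ for $i\in V\setminus t$. Hence $V\setminus t\subseteq Y$. It follows that $u\subseteq t$ and $t\setminus u=t\setminus(V\cup Y)$.

Let $j=\lceil\log_2(2/\theta)\rceil$, and let $Q\subseteq t\setminus u$ have at most $j$ elements. Given $v\in\langle t\setminus Q\rangle\setminus f$, add elements of $Q$ one at a time until the vector becomes positive. The result contains $t\cap V$, so it is counted by $s_i$ for some $i\in Q$. At most $2^{|Q|}$ vectors $v$ have the same result. Therefore
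$$\nu(\langle t\setminus Q\rangle\setminus f)\le3\tau|Q|2^{|Q|}\le48\tau/\theta^2\le\theta.$$
If $|Q|=j$, the left side would exceed $2^j\theta-1\ge1$. So $|t\setminus u|<j\le\lambda$, and we may take $Q=t\setminus u$. □

Procedure TERMS is shown in Figure 3. Its loop is executed $\ell=O(\log n)$ times, and $b=\lceil4\ln(2k\ell/\delta)\rceil$. We run it for $d=0,\dots,n$ in parallel on the same examples. Let $\mathcal L_0$ be the union of the outputs.

```
procedure TERMS(d)
begin
    C := {∅} ;  R := n + 100λ ;
    while R ≥ 100λ do
        compute Y(V,R) for each V in C ;  discard V if |Y| > 2R/τ ;
        draw b blocks of ⌈8r/θ⌉ positive examples each ;
        for each V in C and any r examples v1,...,vr of one block
            form V' := (V \ Y) ∪ (Y ∩ v1 ∩ ... ∩ vr) ;
        keep those V' with |V'| ≥ d - R/50 for which the estimate
            of ν(N(V',R/50)), with tolerance τ, is at least 2τ ;
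        choose kept sets at pairwise distance > 24R/50 greedily,
            stopping when none can be added or k are chosen ;
        C := the chosen sets ;  R := R/2 ;
    compute Y(V,R) for each V in C ;  discard V if |Y| > 2R/τ ;
    return all V △ S with V in C, S ⊆ Y(V,R) and |S| ≤ R ;
end
```
Figure 3: Procedure TERMS

**Proposition 6.3** Except with probability $\delta/2$, every significant term $t$ has a subset $u\in\mathcal L_0$ with $\nu(\langle u\rangle\setminus f)\le\theta$.

Proof. Consider the run with $d=|t|$. We show that $C$ always contains a set $V$ with $|V\triangle t|\le R$. This holds initially. Suppose that it holds at the start of an iteration. By Lemma 6.2, $V$ is not discarded. Let $u$ be the term given by that lemma.

The expected number of examples of a block that satisfy $t$ is at least $4r$. By Chebyshev's inequality, there are at least $r$ of them with probability at least $1/2$. The first $r$ are independent and uniform in $\langle t\rangle$. The set $V'$ formed from them contains $u$, and the expectation of $|V'\setminus u|$ is at most $2^{-r}|Y|\le R/200$. By Markov's inequality, a block therefore yields, with probability at least $1/4$, a set $V'$ with
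$$|V'\triangle t|\le R/100+\lambda\le R/50.$$
All blocks fail with probability at most $\delta/(2k\ell)$. Such a set $V'$ is kept, because $\nu(N(V',R/50))\ge\nu(\langle t\rangle)>3\tau$.

For any kept set $V''$ we have $\nu(N(V'',R/50))\ge\tau$, and some term of $f$ accounts for at least $\tau/k$ of this measure. By Lemma 6.1, $V''$ is within $12R/50$ of that term. Hence no more than $k$ kept sets can have pairwise distances above $24R/50$, and the chosen family is maximal. Some chosen set is thus within $24R/50$ of $V'$, and within $R/2$ of $t$. This completes the induction.

At the end $R\ge50\lambda$, so Lemma 6.2 applies once more. Its term $u$ satisfies $u\triangle V=(V\triangle t)\cap Y$, and is therefore returned. A union bound over the terms and iterations completes the proof. □

**Theorem 6.4** There is an algorithm that, given uniform positive examples of a $k$-term MDNF $f$, outputs with probability at least $1-\delta$ a $k$-term MDNF $g$ with $|f\triangle g|\le\varepsilon|f|$. It uses $\mathrm{poly}(k/\varepsilon)\log^2n$ examples and time $\mathrm{poly}(n)(k/\varepsilon)^{O(\log(k/\varepsilon))}$.

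Proof. It remains to remove from $\mathcal L_0$ the terms that cover too many negative vectors. We have $\nu(\langle u\rangle)=\kappa2^{-|u|}$ for the unknown number $\kappa=2^n/|f|$. For $u\in\mathcal L_0$, let $\hat p(u)$ estimate $p(u)=\nu(\langle u\rangle\cap f)$ within $\theta$. Put
$$\hat\kappa=\max_{u\in\mathcal L_0}2^{|u|}(\hat p(u)-\theta).$$
Then $\hat\kappa\le\kappa$. Some term of $f$ has measure at least $1/k$. Its subset $u$ from Proposition 6.3 has
$$\hat p(u)-\theta\ge\nu(\langle u\rangle)-3\theta\ge(1-3k\theta)\nu(\langle u\rangle).$$
So $\hat\kappa\ge(1-3k\theta)\kappa$.

Let $\mathcal L$ consist of the $u\in\mathcal L_0$ with $\hat\kappa2^{-|u|}\le\hat p(u)+2\theta$. Every term supplied by Proposition 6.3 passes this test. Every term that passes has $(1-3k\theta)\nu(\langle u\rangle)\le p(u)+3\theta$, and hence
$$\nu(\langle u\rangle\setminus f)\le\frac{3k\theta+3\theta}{1-3k\theta}\le12k\theta=\beta.$$
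Heavy terms are significant, so $\mathcal L$ is a $\beta$-list and Theorem 4.6 applies. The remaining failure probability $\delta/2$ is divided among the batches.

An iteration of TERMS forms at most $kb\lceil8r/\theta\rceil^r$ sets. A run returns at most $k(200\lambda/\tau+1)^{100\lambda}$ terms. Since $r,\lambda=O(\log(k/\varepsilon))$, the time bound follows. There are $O(m+\log n)$ batches of $\mathrm{poly}(k/\varepsilon)\log n$ examples each, and the blocks are also within the stated bound. □

The algorithm of [OM] guarantees $g\subseteq f$. This guarantee cannot be kept at a cost subexponential in $k$.

**Proposition 6.5** Let $n\ge4k\log_2(2k)$. Suppose that an algorithm uses at most $s$ uniform positive examples and, for every nonzero $k$-term MDNF $f$, outputs with probability at least $3/4$ a $k$-term MDNF $g\subseteq f$ with $|g|\ge|f|/2$. Then $s\ge2^k/4$.

Proof. On the constant target 1, with probability at least $3/4$ the output has a term of size at most $\log_2(2k)$. A random set $J$ of $k$ variables meets this term with probability at most $1/4$. So for some fixed $J$, the output has a term disjoint from $J$ with probability at least $1/2$.

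On the target $\bigvee_{i\in J}x_i$, this event violates $g\subseteq f$ and so has probability at most $1/4$. The samples for the two targets have total variation distance at most $s2^{-k}$. Hence $s2^{-k}\ge1/4$. □

## 7 Learning with malicious errors

In the malicious error model [V85] with rate $\zeta$, each example is independently replaced, with probability $\zeta$, by one that an adversary chooses. The rate tolerated in [OM] is $c_k\varepsilon$, where the analysis gives a constant $c_k$ that decreases at least exponentially with $k$.

**Theorem 7.1** There is a constant $c$, depending only on $\alpha$, such that Theorems 4.7 and 6.4 remain true under malicious errors of any rate $\zeta\le(\varepsilon/k)^c$.

Proof. Every estimate in the two algorithms is a frequency or a difference of two frequencies. Its tolerance is at least $\tau_0$, where $\tau_0=\beta/2$ in Theorem 4.7 and $\tau_0=\tau$ in Theorem 6.4. Choose $c$ so that $\zeta\le\tau_0/8$, and enlarge each batch by a constant factor. By Fact 2.2 we may then assume that the estimates from the original examples are within $\tau_0/2$, and that at most a fraction $\tau_0/4$ of each batch is replaced. The replacements change an estimate by at most $\tau_0/2$, so all tolerances are met.

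The only other use of examples is in the blocks of TERMS. There an example is unreplaced and satisfies a given significant term $t$ with probability at least $\theta/2$. The expected number of such examples in a block is still at least $4r$, and they are independent and uniform in $\langle t\rangle$. The proof of Proposition 6.3 uses nothing else about the blocks. □
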